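# Universally Truthful Social Ad Sequencing Is Constant-Competitive with One Private Value, but Not with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In social ad sequencing, a platform shows a list of ads to each arriving user, and a shared ad spreads through a social network. Greedy sequencing is 1/2-competitive when the platform knows what an engagement is worth to each advertiser. We study the problem when these values are private. We assume a public network, an arrival sequence that is fixed in advance but unknown, risk-neutral advertisers, and payments at the end of the campaign.

If each advertiser has one private value, we give universally truthful mechanisms that obtain 1/60 of the optimal non-adaptive welfare without feedback, and 1/320 of the optimal adaptive welfare with full feedback. If each of $n$ advertisers has separate values for two audience segments, the best worst-case ratio of a universally truthful mechanism is exactly $1/n$, which is attained by ignoring the bids. With three segments, even truthfulness in expectation limits the worst-case ratio to $\sqrt{2/n}$.

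## Introduction

The value of showing a social ad to a user includes the cascade that she may start. Tang (2018) combined this network value with the cascade model of ad scanning. He showed that greedy sequencing is 1/2-competitive, both without feedback and with full feedback. His policies take each advertiser's value per engagement as input. A platform has to obtain these values from bids, so it needs a sequencing policy that can be run as a truthful auction.

The greedy policy cannot be run in this way. Consider one slot and two arriving users who share whatever they see.

- For ad 1, both users reach the same four followers, and the second user reaches one more.
- For ad 2, which bids 1, both users reach the same nine followers.

With a bid of 1, ad 1 loses the first user, wins the second, and gets six engagements. With a bid of 3, it wins the first user, loses the second, and gets five. No payment rule makes such an allocation truthful.

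We therefore ask how much private information an online platform can elicit while keeping a constant competitive ratio. Our results, for the model defined below, are as follows.

- With one private value per advertiser, there is a universally truthful mechanism that uses no feedback and is 1/60-competitive against the non-adaptive optimum (Theorem 1).
- With one private value and full feedback, there is a universally truthful mechanism that is 1/320-competitive against the adaptive optimum (Theorem 2). Both guarantees carry over to revenue under independent regular priors (Corollary 1).
- With two private values, no universally truthful mechanism beats $1/n$ in the worst case. The exact bound uses exponentially large networks, and a polynomial loss already occurs on networks of polynomial size (Theorem 3).
- With three private values, no truthful-in-expectation mechanism beats $\sqrt{2/n}$ in the worst case, again on exponentially large networks (Theorem 4).

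The negative results allow unlimited computation.

## Related Work

Aggarwal et al. (2008) and Kempe and Mahdian (2008) study cascade auctions for a single user. We borrow their idea of ranking ads by value divided by stopping probability. For online users and coverage valuations, 1/2 is the best ratio of an efficient algorithm unless NP = RP (Kapralov, Post, and Vondrák 2013). Borodin et al. (2013) study incentives in offline seed allocation, where advertisers report budgets. Goel, Karande, and Wang (2010) study offline auctions in which a private number scales a public set function.

For online supply, Babaioff, Blumrosen, and Roth (2010) prove lower bounds when payments must be immediate. Feldman et al. (2023) obtain constant ratios for single-parameter unit-demand bidders with deferred payments. There the greedy rule is already monotone. Deng, Panigrahi, and Zhang (2021) treat submodular bidders who are myopic.

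The closest negative result is that of Devanur, Sivan, and Syrgkanis (2018). They rule out any finite ratio for *deterministic* mechanisms with unit-demand bidders and two item types. Like them, we exploit the uncertainty about whether another item will arrive. Our bounds apply to randomized mechanisms.

Our mechanisms build on Dütting et al. (2024), where bidders arrive online. They run the bidder-by-bidder greedy algorithm of Dobzinski, Nisan, and Schapira (2005) on one sample, and take base prices from a second sample. That algorithm is not truthful. Deferring a bidder's sampling coin until its demand is known goes back to Korula and Pál (2009). We add a way to form demands online that is monotone in the bid, and a way to use real cascades without changing the distribution of those demands.

## Ad Sequencing Model and Propagation Model

### Advertisements

There are $n$ ads, one per advertiser. The users are divided into $d$ public segments. Advertiser $i$ has a private value per engagement for each segment. Until the section on several values, $d=1$ and the value is $r_i\ge 0$.

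### Ad Scanning Process

Distinct users $1,\dots,m$ arrive in order. The sequence is fixed in advance, but the platform knows neither its members nor its length. Each user is immediately shown a list of at most $T$ distinct ads, which she reads from the top. On seeing ad $i$, user $t$ shares it with probability $q_{it}$ and continues reading with probability $c_{it}$. We represent these decisions by independent *share coins* and *continuation coins*.

Define the *size* of an ad by $s_{it}=\max\{1-c_{it},1/T\}$. If a policy makes user $t$ see ad $i$ with probability $\pi_{it}$, then

$$\sum_i \pi_{it}s_{it}\le \sum_i\pi_{it}(1-c_{it})+\frac1T\sum_i\pi_{it}\le 2, \tag{1}$$

because she stops at most once and sees at most $T$ ads.

### Propagation Model

Ad $i$ has a directed graph $G_i$ on the users. All edges are live independently, with public probabilities. A user is *engaged* with $i$ if a live path, possibly of length zero, leads to her from an arriving user who saw and shared $i$.

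Let $f_i(S)$ be the expected number of engaged users when exactly the users in $S$ see ad $i$. This function is monotone and submodular (Kempe, Kleinberg, and Tardos 2003).

Under *full feedback*, the platform learns three things before the next arrival: which ads the user saw, which of them she shared, and the state of every edge leaving an engaged user.

## Problem Statement

Advertisers bid once, before the first arrival, and pay after the last. An advertiser's utility is the value of its engagements minus its payment, in expectation over the users' behavior.

A mechanism is *truthful in expectation* if bidding the true values maximizes expected utility, for every arrival sequence and all bids of the others. It is *universally truthful* if this holds for every outcome of the mechanism's own coins.

Welfare is the expected total value of all engagements, which is the objective of Tang (2018). A mechanism is $\rho$-competitive if its expected welfare is at least $\rho\cdot\mathrm{OPT}$ on every instance. The benchmark knows the true values and the arrival sequence.

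**Non-adaptive benchmark.** OPT is the welfare of the best fixed choice of lists.

**Adaptive benchmark.** OPT is the welfare of the best policy that serves the users in order with full feedback.

For either benchmark, let $x_i^*$ be the expected number of engagements of ad $i$, and let $\pi^*_{it}$ be the probability that user $t$ sees it. Thus $\mathrm{OPT}=\sum_i r_ix_i^*$.

We use the following result of Myerson (1981). Fix the mechanism's coins, the arrivals and the other bids, and let $x_i(z)$ be the expected number of engagements at bid $z$. If $x_i$ is non-decreasing, then charging

$$z\,x_i(z)-\int_0^z x_i(y)\,dy \tag{2}$$

is truthful and gives non-negative utility. So for $d=1$ it suffices to prove monotonicity.

Throughout, $\kappa=e/(e-1)$, and the maximum of an empty set is 0.

## Non-Adaptive Ad Sequencing

### Algorithm Design

In the opening example, a higher bid changes the later marginal values of both the bidder and its competitor. We remove the first effect by representing each ad by separate *copies*, so that a higher bid only adds copies. We remove the second by letting copies respond only to prices set by ads that are never shown.

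Draw $\xi$ uniformly from $[0,1)$. Ad $i$ has one copy for every *level* $w=e^{k+\xi}\le r_i$, where $k\in\mathbb Z$. Let $w_i$ be its top level, with $w_i=0$ if $r_i=0$. Then

$$\mathbb E[w_i]=r_i/\kappa,\qquad \sum_{\text{levels }w\le r_i} w=\kappa w_i\le\kappa r_i. \tag{3}$$

Each copy keeps its own set $A$, initially empty. Write $\Delta_i(t\mid A)=f_i(A\cup\{t\})-f_i(A)$.

**Algorithm 1: Truthful Non-Adaptive Sequencing**

Independently, put each ad in the *pricing* set $\mathcal P$ with probability 1/3, and otherwise in the *served* set $\mathcal S$. When user $t$ arrives, perform steps 1–3 for $i=1,\dots,n$, and then step 4.

1. Set the *price* $Z_{it}=\max\{Y_{jt}: j<i,\ j\in\mathcal P\}$.
2. Copy $w$ *claims* $t$ if $w\Delta_i(t\mid A)>2s_{it}Z_{it}$. In that case it sets $b^w_{it}=w\Delta_i(t\mid A)$ and adds $t$ to $A$. Otherwise $b^w_{it}=0$.
3. Let $b_{it}=\max_w b^w_{it}$. Draw a fresh $X_{it}\sim\mathrm{Bernoulli}(s_{it})$ and set the *score* $Y_{it}=X_{it}b_{it}/s_{it}$.
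4. Sort the served ads with $b_{it}>0$ by decreasing $b_{it}/s_{it}$, breaking ties by ad number. Show the first $T$.

A copy updates its set whether or not its ad is shown.

If positive bids are at least 1, the copies below level $1/e$ can be dropped without affecting the guarantees. This leaves $O(1+\log r_i)$ marginal evaluations per ad and user. Our ratios are stated for exact marginals. Monotonicity also holds if each copy estimates them by its own simulations.

**Lemma 1** *For any fixed prices $Z_{i1},\dots,Z_{im}$, every copy $w$ of ad $i$ satisfies*

$$\sum_t\mathbb E[b^w_{it}]\ \ge\ w\,x_i^*-2\sum_t\pi^*_{it}s_{it}Z_{it}. \tag{4}$$

*Proof:* Let $A$ be the copy's final set. Its claims sum to $wf_i(A)$. By submodularity, every $t\notin A$ has $w\Delta_i(t\mid A)\le 2s_{it}Z_{it}$. So for every set $O$,

$$wf_i(O)\le wf_i(A)+2\sum_{t\in O}s_{it}Z_{it}.$$

Take $O$ to be the set of users who see $i$ in the optimal solution, and average. □

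**Lemma 2** $\displaystyle\sum_t\mathbb E\Big[\max_{i\notin\mathcal P}Y_{it}\Big]\ge \frac{\mathrm{OPT}}{15\kappa}.$

*Proof:* Let $Z_t=\max_{i\in\mathcal P}Y_{it}$ and $Z=\sum_t\mathbb E[Z_t]$. We have

$$Z_t=\sum_i\mathbf 1[i\in\mathcal P]\,(Y_{it}-Z_{it})^+.$$

The prices and scores of ads $1,\dots,i$ are independent of whether $i\in\mathcal P$. The coin $X_{it}$ is independent of $(b_{it},Z_{it})$, and a positive $b_{it}$ exceeds $2s_{it}Z_{it}$. Therefore

$$Z=\frac13\sum_{i,t}\mathbb E[(b_{it}-s_{it}Z_{it})^+]\ge\frac16\sum_{i,t}\mathbb E[b_{it}].$$

Condition on $\xi$ and on the randomness of the ads before $i$. This fixes the prices of $i$, so (4) applies to its top copy. Using (1), (3) and $Z_{it}\le Z_t$, we obtain $6Z\ge \mathrm{OPT}/\kappa-4Z$. Hence $Z\ge\mathrm{OPT}/(10\kappa)$.

Now fix $t$ and $\theta\ge0$. The event that $i$ is the first ad with $Y_{it}>\theta$ is independent of whether $i\in\mathcal P$. Thus

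$$\Pr\Big[\max_{i\notin\mathcal P}Y_{it}>\theta\Big]\ge\frac23\Pr\Big[\max_iY_{it}>\theta\Big]\ge\frac23\Pr[Z_t>\theta].$$

Integrate over $\theta$ and sum over $t$. □

**Theorem 1** *With one private value per advertiser, Algorithm 1 with payments (2) is universally truthful and 1/60-competitive against the non-adaptive benchmark.*

*Proof:* Fix the mechanism's coins. A pricing ad is never shown. The bid of a served ad affects no price and no claim of another ad. Raising it adds copies and leaves the existing copies unchanged. So the ad can only move up in every ranking, which proves monotonicity.

For the ratio, submodularity gives $\sum_{t\in S}b^w_{it}\le wf_i(S\cap A)\le wf_i(S)$ for every set $S$ and every copy. By (3), $\sum_{t\in S}b_{it}\le\kappa r_if_i(S)$. The welfare is therefore at least $\kappa^{-1}\sum_{i,t}\mathbb E[\pi_{it}b_{it}]$, where $\pi_{it}$ is the probability that $t$ sees $i$ given her list.

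Fix $t$ and the claims. Number the ranked ads in the order of step 4, and drop the subscript $t$. Averaging over their coins $X$ gives

$$\mathbb E_X\Big[\max_{i\in\mathcal S}Y_i\Big]=\sum_k \frac{b_k}{s_k}\,\omega_k,\qquad \omega_k=s_k\prod_{l<k}(1-s_l).$$

The weights $\omega_k$ sum to at most 1. If there are more than $T$ terms, the first $T$ weights sum to at least $1-(1-1/T)^T\ge1/\kappa$. Since $b_k/s_k$ is non-increasing, the first $T$ terms carry at least a $1/\kappa$ fraction of the sum.

For $k\le T$ we have $\pi_k=\prod_{l<k}c_l\ge\prod_{l<k}(1-s_l)$. Hence $\sum_k\pi_kb_k\ge\kappa^{-1}\mathbb E_X[\max_{i\in\mathcal S} Y_i]$. By Lemma 2, the ratio is at least $1/(15\kappa^3)>1/60$. □

This proof works for any public monotone submodular functions $f_i$ with $f_i(\emptyset)=0$.

## Adaptive Ad Sequencing

### Algorithm Design

Feedback creates a new route for manipulation. A bid changes which ads are seen. This changes what is learned about the competitors' cascades, and hence their later claims.

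To close this route, we list the served ads in a fixed order, so that an ad cannot affect those above it. A second group of unshown ads sets reserves to keep the list short. When a claim does not lead to a view, the copy simulates the missing cascade. Its claims then have the same distribution whatever its competitors do.

The set $A$ of a copy now consists of the users it regards as engaged. Redefine $\Delta_i(t\mid A)$ as $q_{it}$ times the expected number of users reachable from $t$ by live paths in $G_i-A$. It is 0 if $t\in A$, and it is non-increasing in $A$.

Every copy owns an independent *private sample* of the share coins and edges of its ad. After claiming $t$, the copy *explores* instead of simply adding $t$ to $A$:

- It reads the share coin of $t$.
- If the coin succeeds, it adds to $A$ all users reachable from $t$ by live paths in $G_i-A$. It reads only edges that leave these users.

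The *shadow run* consists of steps 1–3 of Algorithm 1 with this marginal and this update, where every exploration reads the private sample. In this section, $b^w_{it}$, $Y_{it}$ and $Z_{it}$ refer to the shadow run. It is defined for all ads, although for served ads only the prices are needed by the algorithm.

**Algorithm 2: Truthful Adaptive Sequencing**

Independently, put each ad in $\mathcal P$ with probability 1/3. Put each remaining ad in $\mathcal S$ with probability 1/5, and otherwise in the *reserve* set $\mathcal R$. Each served ad has one *working copy* per level, with its own set $A$ and private sample. When user $t$ arrives:

1. Advance the shadow run. Say that a number $y$ *clears for $i$* if $y>0$ and $(y,i)$ is lexicographically larger than $(Y_{jt},j)$ for every $j\in\mathcal R$.
2. Each working copy computes its claim $\hat b^w_{it}$ against the price $Z_{it}$, by the same rule as a shadow copy. It *requests* $t$ if $\hat b^w_{it}/s_{it}$ clears for $i$.
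3. List the served ads that have a requesting copy, by increasing ad number. Show the first $T$.
4. Each working copy that claimed $t$ explores. It reads the *real* share coin and edges if it requested $t$ and its ad was seen. Otherwise it reads its private sample.

A real exploration visits only users who are really engaged. Full feedback therefore supplies everything that step 4 reads.

**Lemma 3** *The shadow run satisfies Lemmas 1 and 2 for the adaptive benchmark.*

*Proof:* We use the coupling behind adaptive submodularity (Golovin and Krause 2011). Fix the prices and a shadow copy of ad $i$. Run the optimal policy with the share coins and edges of $i$ taken from this copy's private sample, and with all other randomness independent.

After user $t$, let $O_t$ be the set that the policy has engaged with $i$, and let $A_t$ be the copy's set. No live edge leaves either set.

Consider a user of $O_m\setminus A_m$ who enters $O_t$ at step $t$. Then $t$ saw and shared $i$, and the copy did not claim $t$. Moreover, this user is reached from $t$ by a live path that avoids $O_{t-1}\cup A_{t-1}$.

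Condition on both histories before $t$ and on whether $t$ sees $i$. The share coin of $t$ is still unread, as are the edges out of users outside $O_{t-1}\cup A_{t-1}$. So if $t$ sees $i$ and is not claimed, the expected number of such users is at most

$$\Delta_i(t\mid O_{t-1}\cup A_{t-1})\le\Delta_i(t\mid A_{t-1})\le 2s_{it}Z_{it}/w.$$

Hence $wx_i^*\le w\,\mathbb E|A_m|+2\sum_t\pi^*_{it}s_{it}Z_{it}$. Since $w\,\mathbb E|A_m|=\sum_t\mathbb E[b^w_{it}]$, this is (4). The proof of Lemma 2 now applies unchanged. □

For a served ad $i$, let $\nu_{it}$ indicate that fewer than $T$ lower-numbered ads request $t$ and that all their continuation coins succeed. If $i$ requests $t$, it is seen exactly when $\nu_{it}=1$.

Let $\mathcal E_i$ denote all randomness except the real share coins and edges of $i$ and the private samples of its working copies.

**Lemma 4** *Let $i$ be served, and let $N_i$ be its real number of engagements.*

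*(a) Its prices, the reserve scores and all $\nu_{it}$ are determined by $\mathcal E_i$ and the other bids. They do not depend on its own bid.*

*(b) Given $\mathcal E_i$, the claims of each single working copy are distributed as those of a fresh shadow copy with the same level and prices.*

*(c) Each working copy satisfies*

$$\sum_t\mathbb E\big[\nu_{it}\,\hat b^w_{it}\,\mathbf 1[w\text{ requests }t]\ \big|\ \mathcal E_i\big]\le w\,\mathbb E[N_i\mid\mathcal E_i].$$

*Proof:* Prices and reserve scores involve only pricing and reserve ads. Lower-numbered served ads are listed above $i$. By induction over the arrivals, their requests and feedback do not depend on $i$. This proves (a).

Fix $\mathcal E_i$ and one working copy. By (a), its own past determines whether it claims $t$ and which source it reads. An exploration reads only the share coin of $t$ and edges out of users not yet in $A$. This copy has never read those variables from either source. Given its past, they have their original product distribution in both sources. Its set therefore evolves as that of a shadow copy, which proves (b).

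In particular, an exploration at $t$ adds $\hat b^w_{it}/w$ users in conditional expectation. The users added in real explorations are distinct and really engaged, which proves (c). □

Different working copies of one ad may be correlated, since they can read the same real edge. The next proof uses only their individual distributions.

**Theorem 2** *With one private value per advertiser and full feedback, Algorithm 2 with payments (2) is universally truthful and 1/320-competitive against the adaptive benchmark.*

*Proof:* Fix all randomness, including the users' behavior, and raise the bid of a served ad $i$. By Lemma 4(a), each existing working copy makes the same requests and reads the same variables as before. New copies only add requests, and the $\nu_{it}$ do not change. The set of users who see $i$ can therefore only grow. The other ads' roles do not depend on bids, and ads outside $\mathcal S$ are never shown. This proves monotonicity.

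By (3) and Lemma 4(c), the welfare is at least $\kappa^{-1}\sum_tV_t$, where

$$V_t=\mathbb E\sum_{i\in\mathcal S}\nu_{it}\sum_w\hat b^w_{it}\,\mathbf 1[w\text{ requests }t].$$

Fix $t$ and drop it from the notation. Let $\mathcal H$ consist of $\xi$, the partition of the ads, and the shadow runs of all ads in $\mathcal P\cup\mathcal R$. For $i\in\mathcal S$, let $I_i$ indicate that the shadow score $Y_i$ clears for $i$. Given $\mathcal H$, all shadow copies of served ads are independent.

*Value of the requests.* Lemma 4(b) gives

$$\mathbb E\Big[\sum_w\hat b^w_i\,\mathbf 1[w\text{ requests}]\ \Big|\ \mathcal E_i\Big]\ \ge\ \mathbb E\big[b_i\mathbf 1[b_i/s_i\text{ clears}]\mid\mathcal H\big]=\mathbb E[Y_iI_i\mid\mathcal H]. \tag{5}$$

*Probability of being seen.* Let $p_w$ be the probability, given $\mathcal H$, that working copy $w$ of ad $j$ requests. Ad $j$ requests with probability at most

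$$\min\Big\{1,\sum_wp_w\Big\}\le\kappa\Big(1-\prod_w(1-p_w)\Big)=\frac{\kappa}{s_j}\,\mathbb E[I_j\mid\mathcal H].$$

The equality uses Lemma 4(b) and the independence of the shadow copies.

Given the set $J$ of requesting ads numbered below $i$, we have $\Pr[\nu_i=1]\ge1-\sum_{j\in J}s_j$. This is a union bound if $|J|<T$, and the right side is non-positive otherwise. Hence

$$\mathbb E[\nu_i\mid\mathcal H]\ge1-\kappa\sum_{j\in\mathcal S,\,j<i}\mathbb E[I_j\mid\mathcal H]. \tag{6}$$

*Combining the bounds.* Since $\mathcal E_i$ determines $\nu_i$, inequalities (5) and (6) and conditional independence give

$$V_t\ge\mathbb E\sum_{i\in\mathcal S}Y_iI_i\Big(1-\kappa\sum_{j\in\mathcal S,\,j<i}I_j\Big). \tag{7}$$

Now condition instead on $\mathcal P$ and the whole shadow run. The ads outside $\mathcal P$ are still served independently with probability 1/5. List their positive scores in decreasing lexicographic order as $y_1\ge y_2\ge\cdots$. Let $K$ be the number of served ads before the first reserve ad in this list. These are exactly the ads with $I_i=1$.

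Charge each pair in (7) to its larger score. The expression inside the expectation is then at least $\sum_{k\le K}y_k(1-\kappa(K-k))$. For each position $k$ in the list, $\Pr[K\ge k]=5^{-k}$ and $\mathbb E[K-k\mid K\ge k]\le1/4$. As $\kappa<4$, every term has non-negative expectation. Keeping only the first gives

$$V_t\ge\frac15\Big(1-\frac\kappa4\Big)\,\mathbb E\Big[\max_{i\notin\mathcal P}Y_{it}\Big].$$

By Lemma 3, the ratio is at least $(1-\kappa/4)/(75\kappa^2)>1/320$. □

### Revenue

Suppose the values are independent, and $r_i$ has a known distribution $F_i$ with finite mean and positive density on an interval starting at 0. Suppose also that $F_i$ is *regular*, meaning that $\varphi_i(r)=r-(1-F_i(r))/F_i'(r)$ is non-decreasing.

**Corollary 1** *Under these assumptions, run Algorithm 1 on the inputs $\varphi_i(r_i)^+$ and charge (2) as a function of the original bids. This is universally truthful. It earns at least 1/60 of the expected revenue of any Bayesian truthful, individually rational, non-adaptive mechanism, even one that knows the arrivals. With full feedback, Algorithm 2 likewise earns 1/320 against adaptive mechanisms.*

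*Proof:* Regularity preserves monotonicity. By Myerson (1981), the expected revenue of any such mechanism is at most $\mathbb E\sum_i\varphi_i(r_i)x_i$, with equality under payments (2). This is at most the expected optimal welfare for the values $\varphi_i(r_i)^+$. Our algorithms never show an ad whose input is 0, so Theorems 1 and 2 apply. □

## Ad Sequencing with Several Private Values

For any number of segments, the platform can pick one advertiser at random and show its ad to everyone for free. This is universally truthful and $1/n$-competitive. We show that for two segments it is optimal among universally truthful mechanisms.

### The Hard Instances

There is one slot, and all ads have the same graph. All sharing and edge probabilities are 1, so feedback is useless and the two benchmarks coincide. Users $1,\dots,m$ arrive in this order, but the sequence may stop at any point.

User $t$ has $h_t$ private followers. Each pair of these $m$ users also has one common follower. Followers have no outgoing edges. Giving user $t$ to an ad that holds the set $S$ thus engages

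$$\text{one arriving user,}\quad h_t\text{ private followers,}\quad m-1-|S|\text{ new common followers.} \tag{8}$$

The users $1,\dots,m$ form segment 1. For $d=2$, all followers form segment 2. For $d=3$, the private followers form segment 2 and the common followers form segment 3.

Fix an advertiser and the bids of the others. For a type $v\in(0,\infty)^d$, let $S_t(v)$ be the set it receives among the first $t$ users. Let $F(S)$ be the vector of engagements by segment. Let $U_t(v)$ be its truthful expected utility if the sequence stops at $t$.

Truthfulness makes $U_t$ a supremum of affine functions. It is therefore convex, and wherever it is differentiable,

$$\nabla U_t(v)=\mathbb E[F(S_t(v))]. \tag{9}$$

Since the mechanism is online, $S_t(v)$ is either $S_{t-1}(v)$ or $S_{t-1}(v)\cup\{t\}$.

Fix $0<\delta\le1/4$, and let $N$ be the total number of users. A *low* type has its first coordinate uniform in $[\delta,2\delta]$. A *high* type has it uniform in $[1,1+\delta]$. In both cases the other coordinates are independent and uniform in $(0,\delta^2/N)$, so all followers together are worth at most $\delta^2$.

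**Lemma 5** *Let $\Psi$ be concave and non-decreasing. Suppose that $\mathbb E_{\rm high}|S_m|\le\Psi(\mathbb E_{\rm low}|S_m|)$ for every advertiser and all bids of the others. Then the competitive ratio is at most $\Psi(m/n)/m+3\delta$.*

*Proof:* Let all $m$ users arrive. When all types are low, a uniformly random advertiser receives at most $m/n$ users in expectation. Now make that advertiser high. By Jensen's inequality, it receives at most $\Psi(m/n)$ users in expectation. The welfare exceeds this number by at most $3\delta m$, while $\mathrm{OPT}\ge m$. □

### Two Private Values

Write $v=(\alpha,\beta)\in Q=(0,\infty)^2$ and $g(t,S)=h_t+m-1-|S|$. By (8), adding $t$ to $S$ changes $F$ by $(1,g(t,S))$.

Assume $h_t\ge1$ and $|h_s-h_t|\ge m$ for $s\ne t$. Then different users never have the same value of $g$.

**Lemma 6** *Let the mechanism be deterministic and truthful. For every $t$ there are a set $B$, users $t_1<\dots<t_k$ outside $B$, and positive numbers $\theta_1,\dots,\theta_k$ with the following property. Put $g_j=g(t_j,B\cup\{t_1,\dots,t_{j-1}\})$ and*

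$$H_j=\{v\in Q:\alpha+g_j\beta>\theta_j\}.$$

*Then $H_1\supseteq\dots\supseteq H_k$, and $S_t(v)=B\cup\{t_j:v\in H_j\}$ for almost every $v$.*

*Proof:* We use induction, starting at $t=0$ with $B=\emptyset$ and $k=0$. Assume the statement for $t-1$.

Let $L_j$ be the boundary of $H_j$ within $Q$. These segments have different slopes and the $H_j$ are nested, so the segments are disjoint. They cut $Q$ into $k+1$ open convex cells. On each cell, $S_{t-1}$ is almost everywhere constant.

Truthfulness forces the payment to depend only on the set received. So $U_t$ is a maximum of finitely many affine functions. On a cell with previous set $S$, its gradient is almost everywhere $F(S)$ or $F(S\cup\{t\})$. Up to a null set, user $t$ is therefore received on the part of the cell where

$$\alpha+g(t,S)\beta>\theta, \tag{10}$$

for some $\theta\in[0,\infty]$ that depends on the cell.

If $k=0$, this completes the step. We add $t$ to $B$ if $\theta=0$, change nothing if $\theta=\infty$, and otherwise create $H_1$.

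Suppose $k\ge1$. At all but finitely many points of $L_j$, the function $U_t$ is locally affine on each side. By continuity, the upper gradient minus the lower gradient is a multiple of $(1,g_j)$. The previous sets on the two sides are $S$ and $S\cup\{t_j\}$, for some $S$. If $t$ were received next to such a point, the difference would be one of the following:

- $(1,g_j-1)$, if $t$ is received on both sides;
- $(2,\ g_j+g(t,S\cup\{t_j\}))$, if only on the upper side;
- $(0,\ g_j-g(t,S))$, if only on the lower side.

None of these is a multiple of $(1,g_j)$. So $t$ is received on neither side near these points.

If (10) held somewhere in a cell other than the top cell $H_k$, then increasing $\alpha$ would show that it holds along an interval of that cell's upper boundary. We have just excluded this.

In the top cell, (10) must fail along $L_k$. Then $\theta>0$, and (10) also fails everywhere in $Q$ to the left of $L_k$. So it defines either the empty set or a new region $H_{k+1}\subseteq H_k$. □

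**Theorem 3** *Consider two segments and $n$ advertisers.*

*(a) For every $m$ and $\varepsilon>0$, there is a network with $m$ potential arrivals on which every universally truthful mechanism has ratio at most $1/n+1/m+\varepsilon$. Hence the best ratio over all networks is exactly $1/n$.*

*(b) For every square $m\ge4$, there is a network with $O(m^3)$ users on which every such mechanism has ratio at most $1/n+O(\log m/\sqrt m)$.*

*Proof:* Fix the mechanism's coins and apply Lemma 6 at time $m$. Comparing the intercepts of nested regions on the two axes gives

$$\theta_{j+1}\ge\theta_j\max\{1,\ g_{j+1}/g_j\}. \tag{11}$$

For low and high types, $\alpha+g_j\beta\in[\delta,2]$. Suppose at most $J$ of the thresholds $\theta_j$ can lie in $[\delta,2]$. Then, almost surely, a high type receives at most $J$ more users than a low type. After averaging over the coins, Lemma 5 with $\Psi(x)=x+J$ bounds the ratio by $1/n+J/m+3\delta$.

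(a) Take $h_t=m\Lambda^t$ for an integer $\Lambda>4/\delta$. Then $g_{j+1}/g_j\ge\Lambda/2>2/\delta$, so (11) allows $J=1$. Choose $\delta\le\varepsilon/3$.

(b) Let $m=\ell^2$, and divide the arrivals into $\ell$ consecutive blocks of length $\ell$. For the $p$-th user of block $a$, take $h_t=m(\ell^2+p\ell+a)$. These numbers differ pairwise by at least $m$, and the network has $O(m^3)$ users.

If $t_j$ and $t_{j+1}$ are in the same block, then

$$\frac{g_{j+1}}{g_j}\ge1+\frac{\ell-1}{2\ell^2+\ell+1}\ge1+\frac1{6\ell}.$$

The block changes at most $\ell-1$ times. So (11) allows $J=\ell+7\ell\ln(2/\delta)$. Choose $\delta=1/m$. □

### Three Private Values

A mechanism that is only truthful in expectation need not have the cell structure of Lemma 6. With a third value, however, truthfulness constrains the probability of receiving *pairs* of users.

**Theorem 4** *Consider three segments and $n$ advertisers. For every $m$ and $\varepsilon>0$, there is a network with $m$ potential arrivals on which every truthful-in-expectation mechanism has ratio at most $\sqrt{2/n}+1/m+\varepsilon$.*

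*Proof:* Take $h_t=\Lambda^t$ for an integer $\Lambda\ge4/\delta^2$. Define

$$x_t(v)=\Pr[t\in S_t(v)],\qquad y_t(v)=\mathbb E\big[\mathbf 1[t\in S_t(v)]\,|S_{t-1}(v)|\big].$$

Call $v$ *smooth* if every $U_t$ is differentiable there, where $U_0=0$. Almost every type is smooth. At a smooth type, (8) and (9) give

$$\nabla(U_t-U_{t-1})=\big(x_t,\ h_tx_t,\ (m-1)x_t-y_t\big).$$

The function $U_t-U_{t-1}$ is locally Lipschitz, and its derivative in direction $(h_t,-1,0)$ vanishes almost everywhere. By Fubini's theorem and continuity, it is constant along every line in that direction within the positive orthant. Its gradient, and hence $y_t$, is the same at any two smooth types on such a line.

Draw a high type $v=(\alpha,\beta,\gamma)$, and put

$$v^t=\Big(\frac\alpha\Lambda,\ \ \beta+\Big(1-\frac1\Lambda\Big)\frac{\alpha}{h_t},\ \ \gamma\Big).$$

The map $v\mapsto v^t$ is linear and invertible, so both types are almost surely smooth. They lie on a common line in direction $(h_t,-1,0)$. Hence

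$$y_t(v)=y_t(v^t)\le\mathbb E|S_{t-1}(v^t)|. \tag{12}$$

Type $v^t$ cares little about the earlier users. Its value for $S\subseteq\{1,\dots,t-1\}$ is at most $(2\alpha/\Lambda+\delta^2)|S|\le2\delta^2|S|$.

Let $v'$ be any low type, with first coordinate $\alpha'\ge\delta$. For these sets $S$, the difference $D(S)=\langle v'-v^t,F(S)\rangle$ satisfies

$$(\alpha'-2\delta^2)|S|\le D(S)\le(\alpha'+\delta^2)|S|.$$

Add the two incentive constraints between $v'$ and $v^t$ for the sequence that stops at $t-1$. This gives $\mathbb E D(S_{t-1}(v^t))\le\mathbb E D(S_{t-1}(v'))$. With $\lambda=(1+\delta)/(1-2\delta)$, it follows that

$$\mathbb E|S_{t-1}(v^t)|\le\lambda\,\mathbb E|S_m(v')|. \tag{13}$$

Since $\sum_ty_t(v)=\mathbb E\binom{|S_m(v)|}{2}$, inequalities (12) and (13) yield

$$\mathbb E_{\rm high}\binom{|S_m|}{2}\le\lambda m\,\mathbb E_{\rm low}|S_m|.$$

By Jensen's inequality, the hypothesis of Lemma 5 holds with $\Psi(x)=1+\sqrt{2\lambda mx}$. The ratio is thus at most $1/m+\sqrt{2\lambda/n}+3\delta$. Choose $\delta$ small enough. □

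## Conclusion

In the segment model studied here, universally truthful social ad sequencing admits a constant competitive ratio exactly when each advertiser has one private value. This holds against the non-adaptive optimum without feedback, and against the adaptive optimum with full feedback. Truthfulness in expectation also fails to give a constant ratio with three values.

Three questions remain open: whether truthfulness in expectation permits a constant ratio with two values, how close to 1/2 the one-value ratio can be brought, and what is achievable against the adaptive optimum under partial feedback.
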